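# The best precision of sensor-based interfaces for nonlinear systems under small bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-based correct-by-design controller can be run on a partially observed plant through a sensor-based interface, with a loss of precision that depends on the noise. We determine the exponent of this loss for smooth discrete-time nonlinear plants, as the bound $\sigma$ on process and sensor noise tends to zero. We assume that, along a compact shift-invariant set of nominal trajectories, the linearisation is invertible and uniformly stabilisable and its unobservable modes have no zero Lyapunov exponent. Detectability is not assumed. The best worst-case precision over all causal output-feedback controllers is then $\sigma^{1/k+o(1)}$, where the integer $k$ is an order of detectability defined by Taylor coefficients of the input–output map. The case $k=1$ is ordinary detectability, and $k=\infty$ excludes every power law. For finitely many eventually periodic nominal trajectories and finite $k$, the precision is exactly of order $\sigma^{1/k}$, and a linear observer with a probing signal attains this order. For such trajectories and analytic plants, the precision tends to zero if and only if $k$ is finite.

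## 1 Introduction

Correct-by-design synthesis produces controllers that provably enforce a temporal specification, usually from measurements of the full state [19]. Haesaert, Van den Hof and Abate [8] showed how to deploy such a controller on a linear plant with incomplete, noisy sensors. The controller runs on a noiseless copy of the model. An observer and an interface, in the sense of [7], keep the plant near that copy. If the plant is stabilisable and detectable, their bound on the deviation is linear in the noise amplitude and the initial error. They left the nonlinear case as future work.

For a nonlinear plant, what the sensors reveal depends on the input. The state-based controller is designed without regard to the sensors, so it may hold the plant where an unstable mode is invisible. The interface must then leave the nominal trajectory in order to see that mode, and this excursion itself costs precision. We ask how small the total loss can be.

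### Contributions

We define an order of detectability $k\in\{1,2,\dots,\infty\}$ for a plant and a compact set of nominal trajectories. Informally, every mode that does not decay must appear in the output at order at most $k-1$ in a small perturbation of the input.

Assume that the linearisation is invertible and uniformly stabilisable, and has no unobservable mode with zero Lyapunov exponent. For worst-case noise of small size $\sigma$, we prove the following.

- The best precision is $\sigma^{1/k+o(1)}$ when $k$ is finite, and is worse than every power of $\sigma$ otherwise (Theorem 1). The lower bound covers all causal controllers, with any memory and with full knowledge of the future nominal trajectory.
- For finitely many eventually periodic trajectories and finite $k$, the precision is $\Theta(\sigma^{1/k})$, attained by a controller that is affine in the measurements. For such trajectories and analytic plants, $k<\infty$ is necessary and sufficient for the precision to vanish with the noise (Theorem 2).

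Thus the only positive exponents are $1,\frac12,\frac13,\dots$, and all of them occur. No genericity of the plant or of the sensor is needed.

### Related work

Abstraction-based output-feedback synthesis is studied in [11,13], which give sound relations between a plant and a finite model.

The classical nonlinear separation principle assumes observability for every input [20]. That property is generic when there are more outputs than inputs [1,6], and not otherwise [6]. Without it, Sontag [18], Coron [4] and Shim and Teel [16] regulate a plant by alternating between probing and steering. Recent work treats targets that are observable [2] and particular systems whose target is not [3]. These are the closest results on synthesis. They establish stabilisability, but do not determine the best attainable dependence on the noise. For bilinear observations, the failure of separation and the benefit of probing are studied in [14,15]. We know of no earlier determination of the optimal exponent for general nonlinear plants.

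Our proofs use several known devices:

- Carleman linearisation [12];
- Sontag's dimension argument for universal inputs [17];
- weighted dilations, as in nilpotent approximation [9];
- the determinant count used for linear bandits [5];
- the Lyapunov–Perron method and the multiplicative ergodic theorem.

The main new step is a weighted form of the Kalman decomposition that holds along every trajectory close to the nominal one (Lemma 3).

### Structure of the article

Section 2 defines the order of detectability. Section 3 states the problem and the two theorems. Section 4 constructs the interfaces, and Section 5 proves the lower bounds. Section 6 works out an example from building control.

## 2 Preliminaries

### 2.1 Nominal behaviours

The plant is

$$x(t+1)=f(x(t),u(t))+w(t),\qquad y(t)=h(x(t))+v(t),\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $f,h$ are $C^\infty$. Norms are Euclidean unless indicated.

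A *nominal trajectory* is a solution $b=(\bar x(t),\bar u(t))_{t\ge0}$ of the noiseless model. Let $\tau$ be the time shift. We fix a nonempty set $\mathcal B$ of nominal trajectories that is compact in the product topology and satisfies $\tau\mathcal B\subset\mathcal B$. A state-based controller with uniformly bounded closed-loop trajectories gives such a set: take the closure of all their tails. A finite $\mathcal B$ consists of eventually periodic trajectories.

Given $b$, we work with deviations from it and put

$$f_t(x,u)=f(\bar x(t)+x,\bar u(t)+u)-\bar x(t+1),\qquad h_t(x)=h(\bar x(t)+x)-h(\bar x(t)).$$

Let $(A_t,B_t)$ be the linearisation of $f_t$ at the origin, and $\Phi_t=A_{t-1}\cdots A_0$. By compactness, derivatives of $f_t,h_t$ of any fixed order are bounded near the origin, uniformly in $b$ and $t$.

### 2.2 The order of detectability

Start the noiseless system at time $t$ from $x$ and apply $\mathbf u=(u_0,\dots,u_{s-1})$. Write $x^t_s(x,\mathbf u)$ and $y^t_s(x,\mathbf u)$ for the state and output $s$ steps later. Let $\varphi^t_{s,\alpha}(x)$ be the Taylor coefficient of $\mathbf u^\alpha$ in $y^t_s(x,\mathbf u)$ at $\mathbf u=0$.

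Let $\mathcal O_j(t)$ be the span of the constants and of the components of $\varphi^t_{s,\alpha}$, over all $s\ge0$ and $|\alpha|\le j$. Put $V_0(t)=\mathbb R^n$ and

$$V_j(t)=\{\xi:\ d\varphi(0)\,\xi=0\ \text{ for all }\varphi\in\mathcal O_{j-1}(t)\},\qquad j\ge1.$$

Equivalently, $\xi\in V_j(t)$ if $D_xy^t_s(0,\mathbf u)\xi=O(|\mathbf u|^j)$ for every $s$. These subspaces decrease with $j$, and $V_1(t)$ is the unobservable subspace of the linearisation. We write $V_j(b)$ for $V_j(0)$.

Concatenating input sequences gives the following rule.

**(P)** If $\varphi\in\mathcal O_j(t+s)$, then every Taylor coefficient of order $l$ in $\mathbf u$ of $\varphi(x^t_s(x,\mathbf u))$ belongs to $\mathcal O_{j+l}(t)$.

In particular, $A_tV_j(t)\subset V_j(t+1)$.

**Definition 1 (Order of detectability).** The order $k$ of $\mathcal B$ is the least $j\ge1$ such that $\Phi_t\xi\to0$ for all $b\in\mathcal B$ and all $\xi\in V_j(b)$. If there is no such $j$, then $k=\infty$.

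At an equilibrium, $k$ is the least $j\ge1$ for which $A|_{V_j}$ is Schur stable. For a linear plant, $V_j=V_1$ for all $j\ge1$, so $k$ is $1$ or $\infty$ according as the plant is detectable or not.

**Lemma 1.** Suppose that $A_t$ is invertible along $\mathcal B$.

(a) If $k<\infty$, there are $N$ and $C$ such that, for all $b\in\mathcal B$ and $\xi\in\mathbb R^n$,

$$|\Phi_N\xi|\le\tfrac14|\xi|+C\,r_N(\xi),\qquad r_N(\xi):=\sum_{s<N,\ |\alpha|<k}|d\varphi^0_{s,\alpha}(0)\,\xi|.\tag{2}$$

(b) If $1\le j<k$, there is an ergodic $\tau$-invariant probability measure on $\mathcal B$ for which the restriction of $\Phi_t$ to $V_j$ has a nonnegative Lyapunov exponent.

**Proof.** The set $\Sigma_j=\{(b,\xi):\xi\in V_j(b),\ |\xi|=1\}$ is compact. Suppose that each of its points admits a $t$ with $|\Phi_t\xi|<1/2$. By compactness, $t$ can be taken bounded. By invariance, $\Phi_t$ then decays exponentially on $V_j$, uniformly in $b$.

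(a) Choose $N_0$ with $|\Phi_{N_0}\xi|\le1/8$ on $\Sigma_k$. The pairs $(b,\xi)$ with $|\xi|=1$ and $|\Phi_{N_0}\xi|\ge1/4$ form a compact set disjoint from $\Sigma_k$. Hence some $r_{N_1}$ has a positive minimum on this set, and $|\Phi_{N_0}\xi|\le|\xi|/4+Cr_{N_1}(\xi)$ everywhere. Iterating $q$ times and using (P) gives

$$|\Phi_{qN_0}\xi|\le4^{-q}|\xi|+C_q\,r_{qN_0+N_1}(\xi).$$

Take $N=qN_0+N_1$ with $q$ large.

(b) By the first paragraph, some point of $\Sigma_j$ has $|\Phi_t\xi|\ge1/2$ for all $t$. Consider its orbit under $(b,\xi)\mapsto(\tau b,A_0\xi/|A_0\xi|)$. Any limit of the empirical measures is invariant and gives $\log|A_0\xi|$ a nonnegative mean. So does one of its ergodic components. Project that component to $\mathcal B$ and apply Birkhoff's theorem. $\square$

## 3 Problem statement

### 3.1 Sensor-based interfaces

A *sensor-based interface* for $b$ is a sequence of maps $u(t)=\pi_t(y(0),\dots,y(t))$. The maps may depend on $\sigma$ and on all of $b$. The interface has *precision* $\varepsilon$ at noise level $\sigma$ if

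$$|x(t)-\bar x(t)|\le\varepsilon,\qquad|u(t)-\bar u(t)|\le\varepsilon\qquad(t\ge0)$$

whenever $|x(0)-\bar x(0)|\le\sigma$ and $|w(t)|,|v(t)|\le\sigma$ for all $t$.

Let $\varepsilon(\sigma)$ be the supremum over $b\in\mathcal B$ of the infimum of attainable precisions. Clearly $\varepsilon(\sigma)\ge\sigma$. Any specification that the nominal trajectories satisfy with a margin larger than $\varepsilon(\sigma)$ can be enforced from the measurements alone.

### 3.2 Assumptions and main results

**A1.** The matrices $A_t$ are invertible along $\mathcal B$.

**A2.** There are $C$ and $\lambda<1$ such that each $b\in\mathcal B$ admits gains $K_t$ with $\|K_t\|\le C$ and

$$\|(A_{t-1}+B_{t-1}K_{t-1})\cdots(A_s+B_sK_s)\|\le C\lambda^{t-s}\qquad(t\ge s\ge0).$$

**A3.** For every ergodic $\tau$-invariant probability measure on $\mathcal B$, the restriction of $\Phi_t$ to $V_1$ has no zero Lyapunov exponent.

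A1 holds for every sampled differential equation. Under A2, state feedback would achieve precision $O(\sigma)$, so any further loss is due to the sensors. On a periodic orbit, A3 says that no unobservable Floquet multiplier has modulus one. It is used only for the lower bounds.

**Theorem 1.** Assume A1–A3. If $k<\infty$, then

$$\lim_{\sigma\to0}\frac{\log\varepsilon(\sigma)}{\log\sigma}=\frac1k .$$

If $k=\infty$, then $\varepsilon(\sigma)/\sigma^\gamma\to\infty$ as $\sigma\to0$, for every $\gamma>0$.

**Theorem 2.** Assume A1–A3, and let $\mathcal B$ be finite.

(a) If $k<\infty$, there are $c,C>0$ such that $c\,\sigma^{1/k}\le\varepsilon(\sigma)\le C\sigma^{1/k}$ for all small $\sigma$. The upper bound is achieved by an interface that is affine in the measurements.

(b) If $k=\infty$ and $f,h$ are real-analytic, then $\inf_{\sigma>0}\varepsilon(\sigma)>0$.

The upper bounds are Propositions 1 and 2. The lower bounds are Proposition 3.

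**Remark 1.** A3 cannot be dropped. Take $x(t+1)=(1-u_1^2)x+u_2+w$ and $h=0$, with the origin as nominal trajectory. Then A1 and A2 hold and $k=\infty$. Yet the constant input $u_1=\sigma^{1/3}$, $u_2=0$ has precision $\sigma^{1/3}$.

From now on, $x,u,y$ denote deviations from their nominal values.

## 4 Observer-based synthesis with probing

Assume A1, A2 and $k<\infty$. Let $\mathbf z(x)\in\mathbb R^M$ be the vector of all monomials in $x$ of degree at most $k$. The parameter $a$ below is the amplitude of the probing signal.

### 4.1 Arbitrary nominal trajectories

**Proposition 1.** For every $\theta\in(0,1)$ there is a $C$ such that $\varepsilon(\sigma)\le C\sigma^{1/(k+\theta)}$ for all small $\sigma$.

The interface probes only when doing so would be very informative. This can happen only a bounded number of times in a cycle. At all other times, the existing information already forces the estimation error to contract.

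**Proof.** Put $a=\sigma^{1/(k+\theta)}$. Take $N$ from Lemma 1(a), and let $\Gamma\ge1$ bound $\|\Phi_N\|$ on $\mathcal B$. Put $q=\lceil2Mk/\theta\rceil+1$ and choose $L>q$ with $\Gamma^q4^{-(L-q)}\le1/4$. A *block* consists of $N$ steps and a *cycle* of $L$ blocks. Implied constants may depend on $L$ and $\theta$, but not on $a$, $b$ or the cycle.

*The interface.* The controller holds an estimate $\hat x$, initially zero. We show by induction that at the start of each cycle

$$|x-\hat x|\le e:=\Gamma^{-L}a,\qquad|\hat x|\le C_1a,\tag{3}$$

where $C_1$ is fixed below. This holds initially for small $a$. During a cycle the controller uses

$$u=K_t\hat x+a\,d_t,\qquad\hat x^+=A_t\hat x+B_tu,\qquad|d_t|\le1.$$

The sequence $d$ is chosen at the start of the cycle. All states and inputs within the cycle are $O(a)$.

*Choice of the probing signal.* Let $Y_i(x)$ be the noiseless output during block $i$ when the cycle starts from $x$. Taylor expansion in $x$ gives

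$$Y_i(x)=R_i\,\mathbf z(x)+O(|x|^{k+1}),$$

where $R_i$ is bounded and depends on the inputs of blocks $1,\dots,i$. Set

$$G_0=(\sigma/a)^2I,\qquad G_i=G_{i-1}+R_i^TR_i.$$

If some choice of $d$ in block $i$ gives $\|R_iG_{i-1}^{-1/2}\|>a^{-\theta/2}$, use it and call the block *active*. Otherwise use $d=0$ in that block.

An active block multiplies the determinant of $G_{i-1}$ by at least $a^{-\theta}$. Also $\det G_0\ge a^{2Mk}$ and $\det G_L=O(1)$. Hence, for small $a$, at most $q$ blocks are active.

*Contraction.* Let $x,x'$ be two initial states of size $O(a)$ whose noiseless outputs over the cycle differ by $O(\sigma)$. Put $Z=\mathbf z(x)-\mathbf z(x')$. Since $|Z|=O(a)$ and $a^{k+1}\le\sigma$, we have $Z^TG_iZ=O(\sigma^2)$ for all $i$.

Let $x_i,x_i'$ be the corresponding states at the start of block $i$, and put $\xi_i=x_i-x_i'$. If the block is inactive, then for *every* choice of $d$ in it the two outputs would differ by

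$$R_iZ+O(a^{k+1})=O(\sigma a^{-\theta/2})=O(a^{k+\theta/2}).$$

Write the input of this block as $\mathbf u=aU$. The map $d\mapsto U$ is affine and bounded, with unit triangular linear part. So $U$ covers a ball of fixed radius with bounded centre. On this ball, for $s<N$,

$$\sum_{|\alpha|\le k}a^{|\alpha|}\big(\varphi^t_{s,\alpha}(x_i)-\varphi^t_{s,\alpha}(x_i')\big)U^\alpha=O(a^{k+\theta/2}),$$

where $t$ is the starting time of the block. Norms on polynomials of bounded degree are equivalent, so each coefficient obeys the same bound. For $|\alpha|<k$ this yields $d\varphi^t_{s,\alpha}(0)\xi_i=O(a^{1+\theta/2})$. By (2), applied to $\tau^tb$,

$$|\xi_{i+1}|\le\tfrac14|\xi_i|+O(a^{1+\theta/2}).$$

In an active block, $|\xi_{i+1}|\le\Gamma|\xi_i|+O(a^2)$. The choice of $L$ now gives

$$|\xi_{L+1}|\le\tfrac14|\xi_1|+O(a^{1+\theta/2}).\tag{4}$$

*The observer update.* Fix $C_2$ such that the measurements in a cycle are within $C_2\sigma$ of the noiseless outputs from the true initial state. At the end of the cycle, choose any initial state $x'$, within $e$ of the initial estimate, whose noiseless outputs also match within $C_2\sigma$. The true initial state is one such choice. Reset $\hat x$ to the final state of the noiseless trajectory from $x'$.

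By (4), the new error is at most $e/2+O(a^{1+\theta/2})+O(\sigma)$, which is at most $e$ for small $a$. The reset moves $\hat x$ by at most $\Gamma^Le+O(a^2)\le2a$. Thus $\hat x$ follows the stable recursion of A2, driven by terms bounded by a fixed multiple of $a$. This gives $|\hat x|\le C_1a$, with $C_1$ depending only on the constants in A2 and a bound on $B_t$. So (3) is preserved, and the precision is $O(a)$. $\square$

### 4.2 Periodic nominal trajectories

Let $b$ be periodic, and treat one period as a single step. This gives a time-invariant noiseless system

$$x^+=F(x,u),\qquad y=G(x,u),$$

with an equilibrium at the origin. Its linearisation $(A,B)$ is stabilisable, $A$ is invertible, and $A$ is Schur stable on $V_k=V_k(b)$.

Let $Y(x,\mathbf u)$ be the stacked outputs under an input word $\mathbf u$. Let $\Pi$ be the orthogonal projection onto $V_k^\perp$.

**Lemma 2.** There are a word $U^\circ$ and, for small $a>0$, matrices $L_a$ with $\|L_a\|=O(a^{1-k})$ such that

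$$L_a\big(Y(x,aU^\circ)-Y(0,aU^\circ)\big)=\Pi x+O(a^2)\qquad\text{for }|x|\le a.$$

**Proof.** Truncation of Taylor series at total degree $k$ defines polynomial matrices $\mathbf A(u)$ and $\mathbf C(u)$ with

$$\mathbf z(F(x,u))=\mathbf A(u)\mathbf z(x)+O(|(x,u)|^{k+1}),\qquad G(x,u)=\mathbf C(u)\mathbf z(x)+O(|(x,u)|^{k+1}).$$

The matrix $\mathbf A(0)$ is block triangular with the symmetric powers of $A$ on its diagonal, so it is invertible. Let $\mathbf O(\mathbf u)$ be the observability matrix with block rows $\mathbf C(u_s)\mathbf A(u_{s-1})\cdots\mathbf A(u_0)$. For each word length,

$$Y(x,\mathbf u)=\mathbf O(\mathbf u)\mathbf z(x)+O(|(x,\mathbf u)|^{k+1}).\tag{5}$$

*Weights.* Let $W_j$ be the span of the coefficient rows of $\mathbf u^\alpha$ in $\mathbf O(\mathbf u)$, over all word lengths and all $|\alpha|\le j$. Choose linear coordinates on $\mathbb R^M$, with weights $\omega_i\in\{0,\dots,k\}$, such that the coordinates of weight at most $j$ span $W_j$ for each $j<k$.

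Multiplying a row of $W_j$ by a coefficient of degree $r$ of $\mathbf A(u)$ gives a row of $W_{j+r}$. Hence $\mathbf A_{il}(u)$ vanishes to order at least $\omega_l-\omega_i$. Likewise, column $l$ of $\mathbf C(u)$ vanishes to order at least $\omega_l$. With $S=\operatorname{diag}(a^{\omega_i})$, the matrices

$$\mathbf A^a(U)=S\mathbf A(aU)S^{-1},\qquad\mathbf C^a(U)=\mathbf C(aU)S^{-1}$$

are therefore polynomial in $(a,U)$. Their observability matrix is $\mathbf O^a(U)=\mathbf O(aU)S^{-1}$. Moreover, $\det\mathbf A^0(U)=\det\mathbf A(0)\ne0$.

*A single word.* Let $\mathcal N$ be the intersection of $\ker\mathbf O^0(U)$ over all words. The coefficient of $U^\alpha$ in $\mathbf O^0$ is the part of weight $|\alpha|$ of the corresponding coefficient of $\mathbf O$. For $|\alpha|=j<k$, these parts span the coordinates of weight $j$. So all coordinates of weight less than $k$ vanish on $\mathcal N$.

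Choose $U^\circ$ to minimise $\dim\ker\mathbf O^0(U^\circ)$. Extending the word cannot shrink this kernel, so the transition matrix along $U^\circ$ maps it into $\mathcal N$. Each $\mathbf A^0(U)$ is invertible and preserves $\mathcal N$. Hence $\ker\mathbf O^0(U^\circ)=\mathcal N$.

*The gain.* Split the coordinates into those of weight less than $k$, called *low*, and those of weight $k$. There is a matrix $\tilde L$ with $\tilde L\mathbf O^0(U^\circ)=[\,I\ \ 0\,]$. Then $\tilde L\mathbf O^a(U^\circ)=[\,I+O(a)\ \ \ O(a)\,]$. Multiply on the left by the inverse of the first block and by $S_{\rm low}^{-1}$, and on the right by $S$. This gives a matrix $L_a'$ with

$$L_a'\,\mathbf O(aU^\circ)=[\,I\ \ \ O(a^2)\,],\qquad\|L'_a\|=O(a^{1-k}).$$

By (5), $L_a'$ recovers the low coordinates of $Z=\mathbf z(x)-\mathbf z(0)$ from $Y(x,aU^\circ)-Y(0,aU^\circ)$, with error $O(a^2)$.

Finally, let $|\alpha|<k$. Comparing Taylor coefficients in (5) shows that the coefficient of $\mathbf u^\alpha$ in $\mathbf O(\mathbf u)Z$ is the corresponding $d\varphi_{s,\alpha}(0)x$, up to $O(a^2)$. This coefficient depends only on the low coordinates of $Z$. Finitely many of these differentials span $V_k^\perp$. So $\Pi x$ is a fixed linear function of the low coordinates, up to $O(a^2)$. $\square$

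**Proposition 2.** Let $b$ be periodic. There are $C$ and $N$ with the following property. For all sufficiently small $r_0,\sigma\ge0$, some interface that is affine in the measurements ensures

$$|x(t)|+|u(t)|\le C\big(2^{-t/N}r_0+\sigma^{1/k}\big)\qquad\text{whenever }|x(0)|\le r_0.$$

**Proof.** Suppose that $|x|\le a$ at the start of a cycle, with $a$ small and $a^k\ge R\sigma$ for a large constant $R$.

Apply $aU^\circ$, which takes $N_1$ steps. Multiply the difference between the measurements and $Y(0,aU^\circ)$ by $L_a$. The result $\hat x$ satisfies

$$\hat x=\Pi x+O(\eta),\qquad\eta:=a^2+\sigma a^{1-k}.$$

In particular, $|\hat x|\le2a$. Propagate $\hat x$ through the probing phase with the linear model. Then apply $u=K\hat x$ for $N_2$ steps, with $A+BK$ Schur stable, continuing to propagate $\hat x$.

At the end of the cycle the state equals

$$\hat x(N_1+N_2)+A^{N_1+N_2}(I-\Pi)x+O(\eta).$$

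Since $(I-\Pi)x\in V_k$, the first two terms are bounded by $C'\lambda_1^{N_2}a$, with $C'$ and $\lambda_1<1$ independent of $N_2$. Choose $N_2$ to make this at most $a/4$. Then take $a$ small enough and $R$ large enough that the last term is at most $a/4$.

The next cycle thus starts with $|x|\le a/2$. Use $a=\max\{2^{-i}r_0,(R\sigma)^{1/k}\}$ in cycle $i$. States and inputs within that cycle are $O(a)$. $\square$

For an eventually periodic trajectory, apply the nominal input until the periodic part begins. The deviation is then $O(\sigma)$. This proves the upper bound in Theorem 2(a).

**Remark 2.** Suppose that the noise is Gaussian with standard deviation $s$. With probability at least $1-\delta$, all its samples up to time $T\ge2$ are bounded by $\sigma=O(s\sqrt{\log(T/\delta)})$. If this $\sigma$ is small, Propositions 1 and 2 apply up to time $T$ with that probability.

## 5 Limits on the accuracy of any interface

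Assume A1–A3 and fix an integer $j$ with $1\le j<k$. By Lemma 1(b) and A3, some ergodic measure $\mu$ has a positive exponent on $V_j$.

We use the multiplicative ergodic theorem in the following form [10]. Let $\Psi_t$ be the products of a measurable matrix cocycle over an ergodic system, whose generator and inverse generator are bounded. Almost surely, there is a positive definite matrix $\Lambda$ such that $\|\Psi_t\Lambda^{-t}\|$ and $\|\Lambda^t\Psi_t^{-1}\|$ are $e^{o(t)}$. The logarithms of its eigenvalues are the Lyapunov exponents.

### 5.1 A weighted Kalman decomposition

The spaces $V_i$ describe only infinitesimal input perturbations over fixed time windows. A controller may use any small input for an arbitrarily long time. The next lemma bridges this gap.

Given local coordinates $\chi_t$ at each time $t$, write

$$J_t=D\chi_{t+1}(f_t(x,u))\,D_xf_t(x,u)\,D\chi_t(x)^{-1},\qquad c_t=Dh_t(x)\,D\chi_t(x)^{-1}.$$

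**Lemma 3.** There exist

- a trajectory $b\in\mathcal B$ and local coordinates $\chi_t$ with weights $\omega_1,\dots,\omega_n\in\{0,\dots,j\}$;
- an invertible matrix $\Lambda$, block diagonal by weight, whose block of weight $j$ has spectral radius greater than one;
- numbers $1\le H_T=e^{o(T)}$, which are bounded if $\mathcal B$ is finite;

with the following properties for each $T$ and $H=H_T$. For $t\le T$, the norms of $D\chi_t$ and $D\chi_t^{-1}$ are at most $H$ on $|x|\le1/H$. Moreover, consider any noiseless solution with $|x_t|,|u_t|\le r\le1/H$ for $t\le T$ and $|x_0|\le r^j$. Along it, up to time $T$,

$$\begin{aligned}
|(J_t)_{il}|&\le H\,r^{\omega_l-\omega_i}&&\text{if }\omega_l>\omega_i,\\
|(J_t-\Lambda)_{il}|&\le H\,r&&\text{if }\omega_l=\omega_i,\\
|(J_t)_{il}|&\le H&&\text{if }\omega_l<\omega_i,
\end{aligned}\tag{6}$$

and column $l$ of $c_t$ has norm at most $H\,r^{\omega_l}$.

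**Proof.** *Step 1: coordinates.* By A1, $\dim V_i$ is nondecreasing along orbits. It is therefore constant $\mu$-almost everywhere, and $A_tV_i(t)=V_i(t+1)$ almost surely.

Call coordinates at time $t$ *adapted* if two conditions hold. Each coordinate of weight $i<j$ belongs to $\mathcal O_i(t)$. For each $i\le j$, the differentials at $0$ of the coordinates of weight less than $i$ have common kernel $V_i(t)$.

Adapted coordinates can be selected from the components of the $\varphi^t_{s,\alpha}$ and of $x$. There are only countably many selections. So one selection works, with uniformly bounded inverse Jacobian at $0$, on a set of positive measure.

Take a $\mu$-typical $b$. Let $t'\ge t$ be the next visit of its orbit to this set. Birkhoff's theorem gives $t'-t=o(t)$. Define $\chi_t$ by composing the coordinates at time $t'$ with $x^t_{t'-t}(\cdot,0)$. By (P), these coordinates are adapted. Their derivatives up to order $j+1$, and their inverse Jacobian, are bounded by $e^{o(t)}$ on a ball of radius $e^{-o(t)}$.

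The diagonal blocks of $J_t(0,0)$ represent the maps induced by $A_t$ on $V_i/V_{i+1}$, for $i<j$, and on $V_j$. Apply the multiplicative ergodic theorem to each induced cocycle. It provides a linear change of the coordinates within each weight that makes the diagonal blocks constant. This change and its inverse have norm $e^{o(t)}$, and it preserves adaptedness. Let $\Lambda$ be the resulting block diagonal matrix.

If $\mathcal B$ is finite, then $\mu$ lives on a periodic orbit and $t'-t$ is bounded. Floquet's theorem, with the period doubled to keep the matrices real, replaces the ergodic theorem. All the bounds are then independent of $t$.

*Step 2: orders of vanishing.* Consider $n\times n$ matrices of smooth germs in $\mathbf u$ whose $(i,l)$ entry vanishes at $0$ to order at least $\omega_l-\omega_i$. These form an algebra $\mathfrak A$. If such a matrix is invertible at $0$, Cramer's rule shows that its inverse is also in $\mathfrak A$. Indeed, the orders of the factors in each term of the relevant cofactor add up to at least $\omega_l-\omega_i$.

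Let $\Psi_t(\mathbf u)$ be the Jacobian at $x=0$ of $x\mapsto x^0_t(x,\mathbf u)$, in the coordinates $\chi_0$ and $\chi_t$. Suppose that $\omega_i<j$. By (P), each coefficient of order $r$ in row $i$ is the differential at $0$ of a function in $\mathcal O_{\omega_i+r}(0)$. It therefore annihilates the coordinate directions of weight greater than $\omega_i+r$. Rows of weight $j$ are subject to no condition. Thus $\Psi_t\in\mathfrak A$, and $\Psi_t(0)$ is invertible by A1.

Along the solution from $x_0=0$ under $\mathbf u$, it follows that

$$J_t=\Psi_{t+1}\Psi_t^{-1}\in\mathfrak A.$$

The components of $h_t$ belong to $\mathcal O_0(t)$. So, by the same reasoning, column $l$ of $c_t\Psi_t$ vanishes to order at least $\omega_l$. Multiplying by $\Psi_t^{-1}$ gives the same property for $c_t$.

*Step 3: uniformity in time.* Parametrise solutions by $x_0$ and $d_t=u_t-K_tx_t$. By A2 and the implicit function theorem in $\ell^\infty$, the map $(x_0,d)\mapsto(x_t,u_t)_{t\ge0}$ is smooth on a fixed ball, with bounded derivatives up to order $j+1$.

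Set $x_0=0$. By Step 2, the entries of $J_t$ and $c_t$ vanish to the stated orders as functions of $d$. Their derivatives up to order $j$ are bounded by $e^{o(t)}$ on a ball of radius $e^{-o(t)}$. A solution as in the statement has $\|d\|_\infty=O(r)$, after $d$ is extended by zero. Taylor's theorem gives the required bounds for the solution with this $d$ and with initial state $0$.

Restoring the actual initial state changes each entry by at most $e^{o(T)}|x_0|\le e^{o(T)}r^j$. Enlarging $H_T$ completes the proof. For finite $\mathcal B$, all these factors are bounded. $\square$

### 5.2 Two solutions with the same measurements

**Proposition 3.** Assume A1–A3 and let $1\le j<k$. Then $\varepsilon(\sigma)\ge\sigma^{1/(j+1)+o(1)}$ as $\sigma\to0$.

If $\mathcal B$ is finite, then $\varepsilon(\sigma)\ge c\,\sigma^{1/(j+1)}$ for small $\sigma$, with $c>0$. If in addition $k=\infty$ and $f,h$ are real-analytic, then $\inf_{\sigma>0}\varepsilon(\sigma)>0$.

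**Proof.** Take the objects of Lemma 3. Choose $\rho>1$ smaller than the spectral radius of the block of weight $j$, and different from the moduli of all eigenvalues of $\Lambda$. Let $P^+$ and $P^-$ be the spectral projections of $\Lambda$ outside and inside the circle of radius $\rho$. Fix a unit vector $e$ of weight $j$ with $P^+e=e$.

*A boundary value problem.* There are $c_0,C_0>0$, independent of $T$, with the following property. If $\|\Delta_t\|\le c_0$ for $t<T$, then

$$E_{t+1}=(\Lambda+\Delta_t)E_t,\qquad P^-E_0=0,\qquad P^+E_T=e\tag{7}$$

has a unique solution. It depends smoothly on the $\Delta_t$, and $|E_t|\le C_0\rho^{t-T}$. To see this, rewrite (7) as

$$E_t=\Lambda^{t-T}e+\sum_{s<t}\Lambda^{t-1-s}P^-\Delta_sE_s-\sum_{t\le s<T}\Lambda^{t-1-s}P^+\Delta_sE_s.$$

For small $c_0$, the right-hand side is a contraction in the norm $\max_t\rho^{T-t}|E_t|$.

*The first solution.* Suppose that an interface for $b$ has precision $\varepsilon$. Run it from $x_0=0$ without noise, and freeze the resulting inputs $u_t$. These inputs and the resulting states have norm at most $\varepsilon$. Put

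$$T=\Big\lceil\frac{j\log(1/\sigma)}{\log\rho}\Big\rceil,\qquad H=H_T,\qquad s_1=3\|P^+\|H\varepsilon,$$

$$r=2(\varepsilon+C_0Hs_1),\qquad\delta=RHr,\qquad R=\max\{1,n/c_0\}.$$

Thus $r=O(H^2\varepsilon)$ and $\delta=O(H^3\varepsilon)$. Suppose that $\varepsilon\le c_1H^{-4}$, with $c_1$ small enough that $r\le1/H$, $\delta\le1$ and $nH\delta\le c_0$.

*A hidden direction.* Let $\Omega$ be the open set of initial states with $|x_0|<r^j$ whose solutions under the frozen inputs satisfy $|x_t|<r$ for $t\le T$. Put $S=\operatorname{diag}(\delta^{\omega_i})$.

For $x_0\in\Omega$, (6) shows that every entry of $\Delta_t=SJ_tS^{-1}-\Lambda$ is at most $\max\{1/R,H\delta\}$ in absolute value. So $\|\Delta_t\|\le c_0$. Also, each column of $c_tS^{-1}$ has norm at most $H$.

Solve (7) and put $\xi_t=\delta^jS^{-1}E_t$. Then $\xi_{t+1}=J_t\xi_t$ and

$$|\xi_t|\le C_0\rho^{t-T},\qquad P^+\xi_T=e,\qquad|c_t\xi_t|=O(H\delta^j).\tag{8}$$

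The middle identity holds because $S$ commutes with $P^+$.

*The second solution.* The formula $D\chi_0(x_0)^{-1}\xi_0$ defines a smooth vector field on $\Omega$. Follow it from $0$. Let $x^s_t$ be the solution, under the frozen inputs, from the initial state reached at parameter $s$. Then $\frac d{ds}\chi_t(x^s_t)=\xi_t$.

By (8), for $s\le s_1$,

$$|x_t^s|\le\varepsilon+C_0Hs_1=r/2,\qquad|x_0^s|\le C_0Hs_1\rho^{-T}\le\tfrac12\sigma^j.$$

Since $\sigma\le\varepsilon\le r$, the flow remains in a compact subset of $\Omega$ and exists up to $s_1$. Write $x_t=x^0_t$ and $x'_t=x^{s_1}_t$. Integrating (8) gives

$$P^+\big(\chi_T(x_T')-\chi_T(x_T)\big)=s_1e,\qquad|h_t(x_t')-h_t(x_t)|\le CH^{3j+2}\varepsilon^{j+1}\quad(t\le T).\tag{9}$$

Suppose that the last bound is at most $\sigma$. Start the plant from $x_0'$, with $w=0$ and $v(t)=h_t(x_t)-h_t(x_t')$ for $t\le T$. This is an admissible disturbance. The interface receives the same measurements as in the first run, so it applies the frozen inputs.

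Its precision then forces $|x_T'|\le\varepsilon$. The first expression in (9) therefore has norm at most $2\|P^+\|H\varepsilon<s_1$, a contradiction.

Hence either $\varepsilon>c_1H^{-4}$ or $\sigma<CH^{3j+2}\varepsilon^{j+1}$. In both cases,

$$\varepsilon\ge c\,H^{-4}\sigma^{1/(j+1)}.$$

Since $T=O(\log(1/\sigma))$, we have $H=\sigma^{-o(1)}$. If $\mathcal B$ is finite, $H$ is bounded. This proves the first two assertions.

*The analytic case.* Let $\mathcal B$ be finite and $k=\infty$. Some periodic orbit in $\mathcal B$ has infinite order. Along it the spaces $V_i$ stabilise to a space $V_\infty$, which by A3 carries a Floquet multiplier of modulus greater than one.

Repeat the construction with only two weights. Give weight $0$ to functions in $\bigcup_i\mathcal O_i(t)$ whose differentials form a basis of the annihilator of $V_\infty(t)$. Give weight $1$ to the remaining coordinates.

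Step 2 of Lemma 3 now shows that the $(0,1)$ block of $J_t$ and the weight-one columns of $c_t$ vanish to infinite order. By analyticity they vanish identically along the small solutions from $x_0=0$. By Step 3 they are bounded by $H|x_0|$ in general, with $H$ constant.

We may therefore run the argument above with $j=1$ and with $\delta>0$ arbitrarily small. Replace the condition $|x_0|<r^j$ in $\Omega$ by $|x_0|<\min\{\sigma,\delta^2,r\}$, and take $T$ large enough that the flow respects it. Now $\|\Delta_t\|=O(r+\delta)$, and the outputs in (9) differ by $O(\delta\varepsilon)$. For any $\sigma>0$, a small $\delta$ gives the same contradiction whenever $\varepsilon$ is below a constant independent of $\sigma$. $\square$

For $2\le k<\infty$, take $j=k-1$. For $k=1$, use $\varepsilon(\sigma)\ge\sigma$. For $k=\infty$, let $j$ be arbitrarily large. Together with Section 4, this proves Theorems 1 and 2.

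## 6 Case study in a multi-zone building

Consider $n$ zones in a row, with a thermometer in the first zone only. Each zone has a heater with input $q_i$. A damper with input $d_i$ connects zones $i$ and $i+1$. In deviations from a common set point,

$$x_i^+=\lambda_ix_i+q_i+d_i(x_{i+1}-x_i)+d_{i-1}(x_{i-1}-x_i)+w_i,\qquad y=x_1+v,$$

where $d_0=d_n=0$. Assume $\lambda_i>0$ and $\lambda_i\ne1$. A value $\lambda_i>1$ models a zone with self-heating equipment.

The nominal trajectory is the origin, with all dampers closed. A1–A3 hold. The linearisation sees only the first zone, so it is undetectable as soon as another zone is self-heating.

Let $e_1,\dots,e_n$ be the standard basis. Each factor $d_i$ carries information across at most one boundary between zones. Thus the differentials of order less than $j$ involve only $x_1,\dots,x_j$. Conversely, for $i\ge2$, the coefficient of

$$d_{i-1}(0)\,d_{i-2}(1)\cdots d_1(i-2)$$

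in $y(i-1)$ is $x_i-x_{i-1}$. Therefore

$$V_j=\operatorname{span}(e_{j+1},\dots,e_n).$$

The order $k$ is the index of the farthest self-heating zone, or $1$ if there is none. By Theorem 2,

$$\varepsilon(\sigma)=\Theta(\sigma^{1/k}).$$

Every positive integer thus occurs as an order, already for bilinear plants with a linear sensor. If the farthest self-heating zone is the third, a tolerance $\varepsilon$ can be met exactly when the noise is at most of order $\varepsilon^3$. One might hope to do better by letting a more unstable intermediate zone amplify the signal from the far one. The theorem shows that no such strategy improves the exponent.

The result persists if dampers can only open. The words that work in Lemma 2 are those of the given length for which a polynomial matrix has maximal rank. So $U^\circ$ can be chosen with positive damper entries, and the gain $K$ can use the heaters alone.

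## 7 Conclusions and future work

Under A1–A3 and small bounded noise, one integer determines the exponent of the precision with which a state-based controller can be refined to output feedback. Linear detectability is the first case, $k=1$. For each larger finite $k$, a suitable probing signal achieves the exponent $1/k$, and no controller does better.

Three questions remain open. We do not know whether the $o(1)$ in Theorem 1 can be removed for aperiodic behaviours. Our lower bounds concern worst-case noise, and do not address the expected deviation under Gaussian noise. Finally, neutral unobservable modes require a different invariant, since probing can damp them as well as reveal them.
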